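# One Centroid for Three Contrastive Losses: A Short Proof of Mini-Batch Simplex Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Why do contrastive losses with different negatives share their minimisers? Koromilas et al. (2024) showed that three families of mini-batch losses, containing InfoNCE, SimCLR, DCL and DHEL, are minimised when the two views coincide and form a regular simplex. Their proof treats the families separately and uses the spectra of two Kronecker products. We give one short proof for all three. Replacing each positive by the average of the views that its datapoint supplies as negatives reduces the theorem to an elementary fact: points of the unit ball lie, on average, within distance one of their centroid. We also determine exactly when the minimiser is unique, correcting a hypothesis in the published statement.

## 1. Introduction

A contrastive loss compares each anchor with a positive and a list of negatives. The negatives may come from the opposite view, from the anchor's own view, or from both. The main theorem of Koromilas et al. (2024) says that this choice does not affect the optimum for a batch of $M\le d+1$ pairs in dimension $d$. We consider its most general form, their Theorem B.1, which contains their Theorem 4.1 and the mini-batch part of their Theorem 5.1.

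The original proof has one part for each choice of negatives. Each part applies Jensen's inequality twice and arrives at its own quadratic problem in $2M$ vectors. Two of these problems are solved by finding the spectrum of an $Md\times Md$ matrix. The minimisers are then recovered from the equality cases of up to seven inequalities.

We keep the two uses of Jensen's inequality and replace the rest. Our contributions are:

- **One argument for all three families.** A one-line bound for each anchor and the variance identity replace the three quadratic problems. No matrices or case distinctions are needed.
- **A direct equality analysis.** Equality forces a centroid to vanish, and alignment then follows from a single formula.
- **The exact uniqueness condition.** The published uniqueness clause places strict convexity on the wrong function and is false as printed. We prove it under a hypothesis weaker than the one its original proof uses, and identify every case in which the printed clause holds.

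## 2. Related Work

**Optima of mini-batch losses.** The two Jensen steps and the spectral argument appear in Lu and Steinerberger (2022) for cross-entropy. Cho et al. (2023) transferred them to InfoNCE, and Koromilas et al. (2024) to the families below. Lee et al. (2024) recover the InfoNCE case by reducing to a one-parameter family of configurations.

The closest later result is that of Lee et al. (2025). They cover the same three choices of negatives and allow random augmentations, with both scalar functions in their loss definition assumed convex. They also prove an inequality between average positive and negative similarities. For a single batch and cross-view negatives, it is our bound $\bar m\ge-\rho$ on the average margin. Here that bound comes for all three choices from the same line. Our comparison with their work is based on its main text.

**Elementary arguments for neural collapse.** Graf et al. (2021) bound the cross-entropy loss by two Jensen steps followed by Cauchy–Schwarz against centred classifier weights. We borrow this centring idea. For InfoNCE alone, our lower bound is essentially their argument with one sample per class. Wang et al. (2026, Proposition 3) also combine Jensen's inequality with a variance bound, for positives equal to their anchors.

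Jiang et al. (2023) give a compact proof for jointly convex losses when anchors and negatives have the same distribution within each class. Their first step replaces the positive similarity by $1$, which loses too much for cross-view negatives (Section 4). Our addition is a substitution that works for every choice of negatives and brings all three families under the centring argument.

## 3. Preliminaries and Notation

**Contrastive losses.** Let $M\ge2$, and let $U=(u_1,\dots,u_M)$ and $V=(v_1,\dots,v_M)$ be tuples of unit vectors in $\mathbb R^d$. Datapoint $j$ supplies a list $N_j$ of negatives to the other anchors, as in Table 1. For $\phi,\psi:\mathbb R\to\mathbb R$, define

$$
L(U,V)=\frac1M\sum_{i=1}^M\psi\Bigg(\sum_{j\ne i}\ \sum_{z\in N_j}\phi\big((z-v_i)^\top u_i\big)\Bigg),
\tag{1}
$$

and $L_{\rm sym}(U,V)=\frac12\big(L(U,V)+L(V,U)\big)$. We call the $K$ arguments of $\phi$ in the $i$-th summand the *margins* of anchor $i$.

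*Table 1. The three families.*

| Family | $N_j$ | $K$ | Average $w_j$ of $N_j$ | Examples |
|---|---|---|---|---|
| $L_a$ | $(v_j)$ | $M-1$ | $v_j$ | InfoNCE (van den Oord et al., 2018) |
| $L_b$ | $(u_j,v_j)$ | $2(M-1)$ | $(u_j+v_j)/2$ | SimCLR (Chen et al., 2020), DCL (Yeh et al., 2022) |
| $L_c$ | $(u_j)$ | $M-1$ | $u_j$ | DHEL (Koromilas et al., 2024) |

For $L_b$ we follow the table and proofs of Koromilas et al. Their Eq. (1) misprints the positive $v_i$ as $v_j$.

**Aligned simplices.** We call $(U,V)$ an *aligned simplex* if

$$
U=V\qquad\text{and}\qquad u_i^\top u_j=-\frac1{M-1}\quad(i\ne j).
\tag{2}
$$

The second condition says that $U$ is a regular $(M-1)$-simplex centred at the origin. Such a simplex exists when $M\le d+1$: normalise the vectors $e_i-\frac1M\mathbf 1\in\mathbb R^M$, which span a space of dimension $M-1$.

Throughout, $\rho=M/(M-1)$, and "increasing" means non-decreasing.

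## 4. Minima of the Contrastive Loss Variants

**Theorem 4.1.** *Let $L$ be any of $L_a,L_b,L_c$. Assume that*

1. *$\phi$ is **increasing and convex**;*
2. *$\psi$ is **increasing**, and $x\mapsto\psi(\alpha\phi(x))$ is **convex** for every $\alpha>0$;*
3. *$1<M\le d+1$.*

*Then $L$ and $L_{\rm sym}$ have minimum value $\psi(K\phi(-\rho))$, and every aligned simplex attains it. There are **no other minimisers** if, in addition,*

4. *$\phi$ and $\psi$ are **strictly increasing**, and $\phi$ is not affine on any open interval containing $-\rho$ (for instance, $\phi$ is **strictly convex**).*

**Corollary 4.2.** *For every temperature $\tau>0$ and $1<M\le d+1$, the minimisers of InfoNCE, SimCLR, DCL and DHEL are exactly the aligned simplices.*

Both are proved in Appendix A.1.

**The key substitution.** The only feature of Table 1 that matters for the geometry is that $w_i$ lies on the segment from $v_i$ to $u_i$. Moving the positive from $v_i$ to $w_i$ therefore cannot raise a margin of anchor $i$. After this move, the mean margin is

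$$
\rho\,(c-w_i)^\top u_i,\qquad c=\frac1M\sum_j w_j,
$$

in all three families. Cauchy–Schwarz removes the anchor and leaves only the distance from $w_i$ to the centroid $c$.

It is important to stop at $w_i$. Moving the positive all the way to $u_i$ amounts to the usual bound $u_i^\top v_i\le1$. For $L_a$ with every $u_i=e$ and every $v_i=-e$, that would give margins of $-2$, below the optimal value $-\rho$ whenever $M\ge3$.

## 5. Uniqueness of the Minima

Koromilas et al. state uniqueness for strictly increasing $\phi,\psi$ with $\psi(\alpha\phi(\cdot))$ strictly convex. Their proof instead uses strict convexity of $\phi$, a case covered by Theorem 4.1.

The printed hypothesis is not sufficient. Take $M=4$, $d=3$, $\phi(x)=x$ and $\psi(x)=e^x$, so that $\psi(\alpha\phi(x))=e^{\alpha x}$ is strictly convex. At the square $U=V=(e_1,-e_1,e_2,-e_2)$, every anchor of $L_a$ has margins $-2,-1,-1$. The loss is $e^{-4}$, the same as at the regular tetrahedron.

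The next statement, proved in Appendix A.2, decides every instance of the printed clause.

**Proposition 5.1.** *Assume conditions 1–3, with $\phi$ and $\psi$ strictly increasing. The aligned simplices are the only minimisers of $L$, or of $L_{\rm sym}$, **if and only if** $M\le3$ or $\phi$ is not affine on any open interval containing $-\rho$.*

## 6. Discussion

**Weaker convexity.** Bounding each anchor separately gives slightly more than bounding the average margin. Put $h(t)=\psi(K\phi(-\rho\sqrt t))$ for $t\ge0$. Eq. (3) and the first inequality of Eq. (5) below give

$$
L\ge\frac1M\sum_i h(\|w_i-c\|^2).
$$

The function $h$ is non-increasing, and its arguments here have mean at most one. Aligned simplices therefore remain optimal if the convexity in condition 2 is replaced by convexity of $h$. This is a strictly weaker requirement. For example, it admits $\phi(x)=x$ and $\psi(x)=x|x|$.

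**Limitations.** The lower bound holds for all $M\ge2$, but no regular simplex exists when $M>d+1$, and we do not identify the minimisers there. We do not revisit the separate results of Koromilas et al. on asymptotic and kernel losses.

## 7. Conclusion

The three loss families differ in where one point sits on the segment between the two views of each datapoint. The centroid bound holds wherever that point sits, so a single short argument gives their common minimisers.

## A. Deferred Proofs

### A.1. Minima of the Mini-Batch Losses

We use the standard equality case of Jensen's inequality: if $\phi$ is convex and $\frac1K\sum_k\phi(x_k)=\phi(\frac1K\sum_kx_k)$, then $\phi$ is affine on $[\min_k x_k,\max_k x_k]$. Indeed, $\phi$ minus a supporting line at the mean is convex, non-negative and zero at every $x_k$.

**Proof of Theorem 4.1.** Let $w_i$ be the average of $N_i$, let $c=\frac1M\sum_iw_i$, and let $g(x)=\psi(K\phi(x))$. The function $g$ is increasing and convex.

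*Optimality.* Since $w_i$ lies between the unit vectors $v_i$ and $u_i$, we have $\|w_i\|\le1$ and $v_i^\top u_i\le w_i^\top u_i$. The mean $m_i$ of the margins of anchor $i$ therefore satisfies

$$
m_i=\Big(\frac{Mc-w_i}{M-1}-v_i\Big)^{\!\top}u_i\ \ge\ \rho\,(c-w_i)^\top u_i\ \ge\ -\rho\,\|w_i-c\|.
\tag{3}
$$

Moreover,

$$
\Big(\frac1M\sum_i\|w_i-c\|\Big)^2\le\frac1M\sum_i\|w_i-c\|^2=\frac1M\sum_i\|w_i\|^2-\|c\|^2\le1-\|c\|^2.
\tag{4}
$$

Write $\bar m=\frac1M\sum_im_i$. Apply Jensen's inequality to $\phi$ (inside the increasing function $\psi$), then to $g$, and use (3) and (4):

$$
L(U,V)\ \ge\ \frac1M\sum_ig(m_i)\ \ge\ g(\bar m)\ \ge\ g\Big(-\rho\sqrt{1-\|c\|^2}\Big)\ \ge\ g(-\rho).
\tag{5}
$$

At an aligned simplex every margin equals $-\rho$, so the bound is attained.

*Uniqueness.* Assume condition 4 and equality throughout (5). As $g$ is strictly increasing, $c=0$ and $\bar m=-\rho$. The formula for $m_i$ becomes

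$$
m_i=-v_i^\top u_i-\frac{w_i^\top u_i}{M-1}.
$$

This is at least $-\rho$, with equality only if $v_i=u_i$. Hence every $m_i=-\rho$ and $U=V$.

As $\psi$ is strictly increasing, Jensen's inequality for $\phi$ is tight at every anchor. Unequal margins would then make $\phi$ affine on an open interval containing their mean $-\rho$. So every margin $u_j^\top u_i-1$ equals $-\rho$, which is (2).

Both conclusions also apply to $L(V,U)$, and hence to $L_{\rm sym}$. ∎

**Proof of Corollary 4.2.** Here $\phi(x)=e^{x/\tau}$ and $\psi(t)=\log(\beta+t)$, with $\beta=1$ for InfoNCE and SimCLR, and $\beta=0$ for DCL and DHEL. Since $\phi>0$, the proof above evaluates $\psi$ only on $(0,\infty)$. Both functions are strictly increasing, $\phi$ is strictly convex, and $\log(\beta+\alpha e^{x/\tau})$ is convex in $x$. Conditions 1–4 follow. ∎

### A.2. The Exact Uniqueness Condition

**Proof of Proposition 5.1.** If $\phi$ is not affine on any open interval containing $-\rho$, apply Theorem 4.1.

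Suppose $M\le3$. The proof above used only strict monotonicity to show that every minimiser has $U=V$ and $c=0$, so $\sum_iu_i=0$. For $M=2$ this gives $u_1^\top u_2=-1$. For $M=3$ it gives $\|u_i+u_j\|=1$, and hence $u_i^\top u_j=-\frac12$, for $i\ne j$. In both cases (2) holds.

Finally, suppose $M\ge4$ and $\phi$ is affine on an open interval $I$ containing $-\rho$. Start from an aligned simplex and set

$$
p=\tfrac12(u_1+u_2),\qquad q=\tfrac12(u_1-u_2),\qquad r=\tfrac12(u_3-u_4).
$$

By (2), these vectors are mutually orthogonal, $\|q\|=\|r\|>0$, and $\|p\|^2+\|q\|^2=1$. Form $U'$ by replacing $u_1,u_2$ with

$$
u_1',u_2'=p\pm(q\cos\theta+r\sin\theta).
$$

The vectors of $U'$ are still unit vectors with sum zero, so every anchor of $(U',U')$ has mean margin $-\rho$. For small $\theta>0$ all margins lie in $I$, and therefore

$$
L_{\rm sym}(U',U')=L(U',U')=\psi(K\phi(-\rho)).
$$

However, $u_1'^{\top}(u_3-u_4)=2\|r\|^2\sin\theta\ne0$, so this minimiser is not an aligned simplex. ∎
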